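\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Nco}{\mathcal N_{\rm co}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Sharp conditions on the convex n-widths of smoothly parameterized classes, with applications to neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the hidden nodes of a neural network depend in a Lipschitz way on $k$ parameters, then $n$ fixed features taken from a cover approximate every network to within $O(n^{-1/k})$. Baxter and Bartlett, who gave this bound, asked whether covers of the node class are optimal, that is, whether node classes are ``convex cores''. In this paper we determine how far the bound can be improved. In $L_p$, $1<p<\infty$, the widths of every such class satisfy an explicit summability condition, and every decreasing sequence satisfying the condition is, up to a constant, a lower bound for the widths of some class. In $L_1$ the rate $n^{-1/k}$ is attained when $k=1$, but by no class when $k\ge2$, and for all large $k$ the exact condition is that the widths lie in $\ell_k$. Hence a non-degenerate node class in $L_p$, $p<\infty$, is never a convex core at small scales unless $p=k=1$, in which case it can be.
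\end{abstract}

\section{Introduction}

A simple way to find fixed features for a class of one-hidden-layer networks is to cover the class $S$ of functions computed by one node. Baxter and Bartlett \cite{BB} related the best possible number of features to the covering number of a ``convex core'' of the network class. When $S$ has $k$ Lipschitz parameters they deduced that the error $c_n$ of the best $n$ features is $O(n^{-1/k})$ \cite[section 4.3]{BB}. They left open whether $S$ is itself a convex core, and so gave no lower bounds.

Our aim is to describe exactly how slowly $c_n$ can decay. Put $a_j=2^jc_{2^{jk}}$, so that the covering bound says that $(a_j)$ is bounded. For the $L_p$ norm, with $q=\max\{p,2\}$, we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
range & exact condition\\ \hline
$1<p<\infty$, $k\ne q$ & $\sum_j a_j^{\max\{k,q\}}<\infty$\\
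$1<p<\infty$, $k=q$ & $\sum_j a_j^k\log^{1-k}(e+1/a_j)<\infty$\\
$p=1$, $k\ge r_0$ & $\sum_j a_j^k<\infty$
\end{tabular}
\end{center}
Here $r_0$ is an absolute constant. ``Exact'' means that every class satisfies the condition, and that every non-increasing sequence satisfying it is dominated by a multiple of the widths of some class. For $p=1$ and $2\le k<r_0$ we prove $\sum_ja_j^{r_0}<\infty$. We do not find the best exponent in that range, although we show that for $k=2$ it is at least $4$. In the remaining cases, $p=\infty$ and $p=k=1$, the covering bound is attained.

The result for $L_1$ is the least expected. Lipschitz maps into $L_1$ need not be differentiable anywhere, and with one parameter linear combinations can do no better than a cover. With two or more parameters the rate is always $o(n^{-1/k})$.

The closest earlier results for $1<p<\infty$ are the estimates for $s$-numbers of integral operators with smooth kernels \cite{BS,Pietsch}. When $k<q$, our upper bound is close to what they give in combination with quantitative differentiation \cite{Dor,HN}. We have not found the full characterization, or its logarithmic case, in the literature. Widths of holomorphic images are studied in \cite{CD}, and approximation by Lipschitz images in \cite{PW}.

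For arbitrary classes in $L_1$ we know of no earlier improvement on the covering bound. Our proof joins two ideas. The first, due to Cheeger and Kleiner \cite{CK} and made quantitative in \cite{CKN}, is that at small scales a Lipschitz map into $L_1$ resembles a mixture of half-spaces. The second is the non-rigidity of Hadamard matrices, found by Alman and Williams \cite{AW}. It was carried over to $L_1$ approximation of the Walsh system by Malykhin \cite{M20}, and of the trigonometric system by Sinai \cite{Sinai} and Malykhin \cite{M26}.

Section \ref{defsec} fixes notation. Section \ref{thmsec} contains the upper bounds, each followed by the examples which show how tight it is. Section \ref{appsec} returns to convex cores of neural networks.

\section{Preliminary definitions}\label{defsec}

Let $P$ be a probability distribution and let $\|\cdot\|$ be the norm of the real space $L_p(P)$. The Euclidean norm and Lebesgue measure are both written $|\cdot|$. We write $\dist_1$ for distance in the unnormalized $\ell_1$ norm. Unless we say otherwise, $c$ and $C$ are positive constants depending only on $k$ and $p$.

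\begin{defn}
A {\em $k$-parameter class} is a set $S=\{f(y):y\in[0,1]^k\}\subset L_p(P)$ with $\|f(y)\|\le1$ and $\|f(y)-f(y')\|\le|y-y'|$. Its {\em network class} $K$ is the closed absolutely convex hull of $S$.
\end{defn}

\begin{defn}
The {\em Kolmogorov $n$-width} of $S$ is
$$d_n(S):=\inf_{\dim V\le n}\ \sup_{s\in S}\dist(s,V).$$
The {\em convex $n$-width} $c_n$ is defined in the same way, with the subspace $V$ replaced by the absolutely convex hull of $n$ arbitrary vectors.
\end{defn}

Since $K$ is bounded, $c_n(K)=d_n(K)$ \cite[lemma 2]{BB}. Distance to a subspace is a continuous seminorm, so $d_n(K)=d_n(S)$. We therefore work with $d_n(S)$.

\begin{defn}
Let $\N(\ep,S)$ be the size of a smallest $\ep$-cover of $S$. Let $\Nco(\ep,K)$ be the minimum of $\N(\ep,S')$ over all $S'$ whose closed absolutely convex hull contains $K$. If $\N(\ep,S)=\Nco(\ep,K)$, then $S$ is a {\em convex $\ep$-core} of $K$.
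\end{defn}

From \cite[theorem 1]{BB} we use the implications
\begin{equation}\label{core}
c_n(K)<\ep\ \Rightarrow\ \Nco(\ep,K)\le n+1,\qquad
c_n(K)>\ep\ \Rightarrow\ \Nco(\ep,K)>n.
\end{equation}

For $1\le p<\infty$ put $q:=\max\{p,2\}$ and
$$
\Phi(a):=\begin{cases}a^{\max\{k,q\}}&\text{if }k\ne q,\\
a^k\log^{1-k}(e+1/a)&\text{if }k=q,\end{cases}
$$
with $\Phi(0)=0$. This function is increasing and $\Phi(2a)\le C\Phi(a)$. Hence for every non-increasing sequence $\delta_n\ge0$,
\begin{equation}\label{cond}
\sum_{n\ge1}\frac1n\Phi(n^{1/k}\delta_n)\asymp\sum_{j\ge0}\Phi(2^j\delta_{2^{jk}}).
\end{equation}

Let $\D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $[0,1)^k$. We call $j$ their {\em level}. In the upper bounds we replace $f$ by
$$F(y):=f\bigl(2\dist(y_1,\Z),\dots,2\dist(y_k,\Z)\bigr),$$
which is $\Z^k$-periodic and $2$-Lipschitz, and has image $S$. The lower bounds use the following known fact.

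\begin{lem}[{\cite[statement 2.2]{M20}}]\label{signs}
Let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent uniform signs. If $g_1,\dots,g_N\in L_1$ span a space of dimension at most $N/2$, then $\sum_i\|\xi_i-g_i\|_1\ge cN$, with $c$ absolute. Equivalently, $\E\dist_1(\xi,U)\ge cN$ for every subspace $U\subset\R^N$ of dimension at most $N/2$.
\end{lem}

\section{Results}\label{thmsec}

\begin{thm}\label{upper}
Let $1<p<\infty$ and $k\ge1$. For every $k$-parameter class in $L_p(P)$,
$$\sum_{n\ge1}\frac1n\,\Phi\bigl(n^{1/k}c_n(K)\bigr)\le C.$$
\end{thm}

\noindent{\bf Proof.} {\em Step 1: second differences.} The space $L_p$ satisfies
$$\Bigl\|\frac{u+v}2\Bigr\|^q+c\|u-v\|^q\le\frac{\|u\|^q+\|v\|^q}2$$
(see \cite{BCL}; for $p\ge2$ this is Clarkson's inequality). With $\mathbf e_i$ the coordinate vectors, put
\begin{align*}
\Delta_{i,j}(y)&:=F(y+2^{-j}\mathbf e_i)-2F(y)+F(y-2^{-j}\mathbf e_i),\\
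E_{i,j}&:=\int_{[0,1)^k}\|2^j(F(y+2^{-j}\mathbf e_i)-F(y))\|^q\,dy\le2^q.
\end{align*}
Applying the inequality to the forward and backward difference quotients gives $c\int\|2^j\Delta_{i,j}\|^q\le E_{i,j}-E_{i,j-1}$, which telescopes. Average over translates of the dyadic grids. After replacing $F$ by a suitable translate, we get
$$\sum_{j\ge1}2^{-jk}\sum_{z\in2^{-j}\Z^k/\Z^k}\ \sum_{i=1}^k\|2^j\Delta_{i,j}(z)\|^q\le C.$$

Let $I_jF$ be the function which is multilinear on each cube of $\D_j$ and agrees with $F$ at the vertices. Then $\|F(y)-I_jF(y)\|\le C2^{-j}$. For $Q\in\D_j$ put
$$b_Q:=\sup_{y\in Q}\|I_{j+1}F(y)-I_jF(y)\|.$$
Refining the grid one coordinate at a time shows that $b_Q$ is at most $k/2$ times the largest $\|\Delta_{i,j+1}(z)\|$ with $z\in2^{-j-1}\Z^k\cap\overline Q$. Hence
\begin{equation}\label{energy}
\sum_{j\ge0}B_j\le C,\qquad\text{where }B_j:=2^{j(q-k)}\sum_{Q\in\D_j}b_Q^q.
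\end{equation}

\noindent{\em Step 2: a large width forces many chains.} Fix $0\le j<J$. A {\em chain} is a sequence of nested dyadic cubes of consecutive levels, all between $j$ and $J-1$. Its {\em weight} is the sum of its $b_Q$.

Work from level $J-1$ back to level $j$. Mark a cube if it is the largest cube of a chain of weight greater than $2^{-J}$ whose other cubes are unmarked, and fix one such chain for it. No two of these chains share a cube. If they did, the largest cube of one would be a marked, non-largest member of the other.

Let $V$ be spanned by the values of $F$ at the vertices of the cubes in $\D_j$ and of the children of marked cubes. If $M$ cubes are marked, then $\dim V\le2^{jk}+3^kM$. Given $y$, let $l\in[j,J]$ be least such that no cube containing $y$ of level $l,\dots,J-1$ is marked. Then $I_lF(y)\in V$, and $\|I_JF(y)-I_lF(y)\|\le2^{-J}$ by the marking rule. So $S$ lies within $C_12^{-J}$ of $V$.

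Put $n_j:=2^{(j+2)k}\ge(1+3^k)2^{jk}$. We have shown that if $d_{n_j}(S)>C_12^{-J}$, then there are $2^{jk}$ disjoint chains of weight greater than $2^{-J}$.

\medskip\noindent{\em Step 3: summation.} Ignore those $j$ with $d_{n_j}(S)=0$. For the others let $L=L_j$ be the least positive integer with $d_{n_j}(S)>C_12^{-j-L}$, and put $J=j+L$. Then $2^jd_{n_j}(S)\le C2^{-L}$, by minimality if $L>1$ and by approximation with $I_jF$ if $L=1$. By \eqref{cond} it suffices to prove $\sum_j\Phi(2^{-L_j})\le C$. Let $\sigma:=|q-k|/2$.

Suppose $k<q$. By H\"older's inequality, each chain $(Q_i)$ from step 2, indexed by level, has $2^{-Jq}\le C\sum_i2^{\sigma(i-j)}b_{Q_i}^q$. Adding over the $2^{jk}$ chains and multiplying by $2^{j(q-k)}$ gives
$$2^{-Lq}\le C\sum_{i\ge j}2^{-\sigma(i-j)}B_i.$$
Now sum over $j$ and use \eqref{energy}.

Suppose $k>q$. Use the weights $2^{\sigma(J-i)}$ instead, and multiply by $2^{-J(k-q)}$. This gives
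$$2^{-Lk}\le C\sum_{i<J}2^{-\sigma(J-i)}B_i.$$
Indices $j$ with the same $J$ have different $L$, so their left sides add up to at most twice the right side. Now sum over $J$.

Finally suppose $k=q$, so that $k\ge2$. Put $t:=J+1+\lceil\log_2L\rceil$. A chain has at most $L$ cubes, so those with $b_Q<2^{-t}$ contribute at most $2^{-J-1}$ to its weight. Thus $2^{jk-J-1}\le\sum_{Q:\,b_Q\ge2^{-t}}b_Q$, where we let $Q$ range over all levels. Consequently
$$2^{-Lk}L^{1-k}\le C\,2^{-t(k-1)}\sum_{Q:\,b_Q\ge2^{-t}}b_Q.$$
Indices $j$ with the same $t$ again have different $L$. The sum of the right side over $t$ is at most $C\sum_Qb_Q^k=C\sum_iB_i\le C$. \qed

\subsection{Theorem \ref{upper} cannot be improved}

The examples below take values in $[0,1]$, as the node functions of \cite{BB} are required to.

\begin{thm}\label{lower}
Let $1\le p<\infty$ and $k\ge1$. Let $(\delta_n)$ be positive and non-increasing, with $\sum_n\frac1n\Phi(n^{1/k}\delta_n)<\infty$. Then there is a $k$-parameter class of $[0,1]$-valued functions in $L_p[0,1]$ such that
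$$\inf_{n\ge1}c_n(K)/\delta_n>0.$$
\end{thm}

\noindent{\bf Proof.} We put a spike in at least half of the dyadic cubes of each level, each spike pointing in its own direction. The difficulty is to keep the sum over all levels Lipschitz.

For $j\ge5$ put $h_j:=\kappa\delta_{2^{(j-5)k}}$ and $a_j:=2^jh_j$. By \eqref{cond} we can choose $\kappa>0$ so that all $a_j\le1$ and $\sum_j\Phi(a_j)\le1$. Define $w_j$ to be zero on $[1,\infty)$, and on $[0,1)$ put
$$
w_j(t):=\begin{cases}
a_j&\text{if }k<q,\\
a_j\big/\bigl(\max\{t,a_j\}\log(e/a_j)\bigr)&\text{if }k=q,\\
1[t<a_j]&\text{if }k>q.\end{cases}
$$
In each case $w_j$ is non-increasing, $w_j\le1$, $\int w_j=a_j$, and $\int w_j(t)^qt^{k-1}dt\le C\Phi(a_j)$.

For each $Q\in\D_j$, $j\ge5$, choose $y_Q$ independently and uniformly from the concentric cube of half the side. Put
$$\psi_Q(y):=2^{-j}\int_{2^{j+4}|y-y_Q|}^\infty w_j(t)\,dt,\qquad
\Psi_Q(y):=w_j(2^{j+3}|y-y_Q|)^q.$$
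Both are supported in $Q$, and $\psi_Q(y_Q)=h_j$. Whatever the centres, $\int\sum_Q\Psi_Q\le C_2$.

{\em Keep} $Q\in\D_j$ if
$$\sum_{Q'\notin\D_j}\Psi_{Q'}(y_Q)\le A:=2^{k+2}C_2.$$
Condition on the centres of all levels other than $j$. The set on which $\sum_{Q'\notin\D_j}\Psi_{Q'}>A$ has measure at most $2^{-k-2}$. So the cubes of $\D_j$ are discarded independently, and the expected number discarded is at most $2^{jk}/4$. By Hoeffding's inequality, more than half are discarded with probability at most $\exp(-2^{jk}/8)$. These probabilities sum to less than one. Hence we can fix the centres so that at least half the cubes of every level are kept.

Now let $\mathcal F$ be a finite set of kept cubes. We use the argument of Ugaheri's maximum principle \cite{Ugaheri}. Given $y$, choose $Q_0\in\mathcal F$ with $y_{Q_0}$ nearest to $y$. Then $|y_{Q_0}-y_Q|\le2|y-y_Q|$ for all $Q\in\mathcal F$. Since the $w_j$ are non-increasing, for almost every $y$,
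\begin{equation}\label{grad}
\sum_{Q\in\mathcal F}|\nabla\psi_Q(y)|^q\le16^q\sum_{Q\in\mathcal F}\Psi_Q(y_{Q_0})\le16^q(A+1).
\end{equation}

If $p\le2$, let $x_Q:=\xi_Q$ be independent signs on $[0,1]$. If $p>2$, take disjoint intervals $\Omega_j$ of length $2^{-j}$ and independent signs $\xi_Q$, $Q\in\D_j$, on $\Omega_j$, and let $x_Q:=2^{j/p}\xi_Q1_{\Omega_j}$. In both cases
$$\Bigl\|\sum\lambda_Qx_Q\Bigr\|\le\Bigl(\sum|\lambda_Q|^q\Bigr)^{1/q}$$
whenever at most one $\lambda_Q$ of each level is non-zero. Set $g(y):=\sum_{Q\text{ kept}}\psi_Q(y)x_Q$. By \eqref{grad} the partial sums are $C$-Lipschitz. Level $j$ contributes at most $2^{-j/2}$ in the supremum norm, so the series converges uniformly. Thus $f:=\frac12+cg$ defines a $k$-parameter class $S$ with values in $[0,1]$.

If $p\le2$, let $T_j$ be conditional expectation given the signs of level $j$. If $p>2$, let $T_j$ be $2^{-j/p}$ times restriction to $\Omega_j$, which is given its normalized measure. Then $T_j$ is a contraction into $L_1$, and $T_jg(y_Q)=h_j\xi_Q$ for every kept $Q\in\D_j$.

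Given $n$, choose $j$ with $2^{(j-5)k}\le n<2^{(j-4)k}$. Then $n+1$ is at most half the number of kept cubes of level $j$. Allowing one dimension for the constant $\frac12$, lemma \ref{signs} gives $d_n(S)\ge ch_j\ge c\kappa\delta_n$. \qed

\medskip
For $p=\infty$, take $w_j=1_{[0,1)}$ and $x_Q=\xi_Q1_{\Omega_j}$, and keep every cube. The same construction gives $c_n(K)\ge cn^{-1/k}$ for all $n$.

\subsection{The $L_1$ norm}

\begin{thm}\label{lone}
There is an absolute constant $r_0$ such that for all $k\ge2$, every $k$-parameter class in $L_1(P)$ satisfies
\begin{equation}\label{loneeq}
\sum_{n\ge1}\frac1n\bigl(n^{1/k}c_n(K)\bigr)^r\le C,\qquad r=\max\{k,r_0\}.
\end{equation}
\end{thm}

The proof needs three lemmas. In the first two, $R$ is a positive integer, $G:=\{0,\dots,R-1\}^k$ and $e(t):=e^{2\pi it}$. The first is a non-rigidity result of the kind found in \cite{Sinai,M26}, and we claim no novelty for it. We include a proof because the exponent of the error matters here. The factorization of Kronecker powers follows \cite{Alman,Kivva}.

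\begin{lem}\label{fourier}
There is an absolute $\gamma\in(0,0.1]$ with the following property. For all $k,R\ge1$, with $N=R^k$, there is a subspace $U\subset\mathbb C^G$ of dimension at most $CN^{1-\gamma}$ such that every character $\chi(y)=e(\zeta\cdot y)$, $\zeta\in\R^k$, has $\dist_1(\chi,U)\le CN^{0.6}$.
\end{lem}

\noindent{\bf Proof.} Let $A$ be the unitary Fourier matrix of order $B$, multiplied by a unimodular scalar so that $\det A=1$. For $v_\theta=(e(\theta a))_{0\le a<B}$, the usual bound on the Dirichlet kernel gives $\|A^{-1}v_\theta\|_1=O(\sqrt B\log B)$ uniformly in $\theta$. Fix $B$ so large that this is at most $B^{0.55}$.

By enlarging $R$ and restricting afterwards, we may assume that $R$ is a power of $B$. Write $N=B^m$. Base $B$ expansion identifies $G$ with the words of length $m$, and each character with a tensor product of $m$ vectors $v_\theta$. Thus $\chi=A^{\otimes m}z$ with $\|z\|_1\le N^{0.55}$.

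Since $\det A=1$, we can write $A=T_1\cdots T_s$, where each $T_l$ is the identity plus one off-diagonal entry $t_l$. Let $\Pi$ be the coordinate projection onto the words in which the count of every letter is within $\eta m$ of $m/B$. By Hoeffding's inequality, $I-\Pi$ has rank at most $2Be^{-2\eta^2m}N$.

The matrix $T_l^{\otimes m}$ sends a word to a sum over all ways of changing some occurrences of one fixed letter into another, with coefficient $t_l^i$ if $i$ are changed. Between two words retained by $\Pi$ we have $i\le2\eta m$. So for a small enough absolute $\eta>0$,
$$\|\Pi T_l^{\otimes m}\Pi\|_{\ell_1\to\ell_1}\le\sum_{i\le2\eta m}\binom mi|t_l|^i\le N^{0.05/s}.$$
The product $E$ of these $s$ compressed matrices has norm at most $N^{0.05}$. Replacing one factor at a time shows that $A^{\otimes m}-E$ has rank at most $2s$ times that of $I-\Pi$. Take $U$ to be its range. \qed

\begin{lem}\label{half}
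Let $\alpha:=\gamma/6$ and $k\ge2$. There is a subspace $W\subset\R^G$, containing the constants and of dimension at most $CR^{k-\alpha k}$, such that for every half-space $H\subset\R^k$,
$$\int_{[0,1)^k}\dist_1\bigl(1_H(\theta+\cdot),W\bigr)\,d\theta\le CR^{k-1-\alpha k}.$$
\end{lem}

\noindent{\bf Proof.} It suffices to find a complex subspace, since taking real parts at most doubles the dimension. We may permute coordinates, by adding together $k$ subspaces, and we may take complements. So assume $H=\{y:y_k\ge a\cdot y'+b\}$, where $y=(y',y_k)$ and all $|a_i|\le1$.

Translation by $\theta$ replaces $b$ by a number $b_\theta$ which is uniform modulo $1$. For a positive integer $T$, round $a$ to $u/(RT)$ and $b_\theta$ to $v/T$, with $u\in\Z^{k-1}$ and $v\in\Z$. For each $y'$ the threshold moves by at most $k/T$. So the average number of values on $G$ that change is at most $2kR^{k-1}/T$. The rounded function is
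$$h(y)=1[t_u(y)\ge Rv],\qquad t_u(y):=RTy_k-u\cdot y'.$$
It is constant unless $|v|\le kRT$. In that case $|t_u(y)-Rv|<RM/2$ on $G$, where $M:=5kRT$. The Fourier expansion of an interval in $\Z/RM\Z$ then gives
\begin{equation}\label{expand}
h=\sum_{|\lambda|\le RM/2}\beta_\lambda\,e(-\lambda v/M)\,\chi_{u,\lambda},\qquad
\chi_{u,\lambda}(y):=e\Bigl(\frac{\lambda t_u(y)}{RM}\Bigr).
\end{equation}
Here $|\beta_\lambda|\le1/\max\{1,|\lambda|\}$, and $\beta_\lambda$ does not depend on $u$ or $v$.

If $k\ge3$, take $T=R^k$. By \eqref{expand}, $h$ is within $CR^{0.6k}\log(2R)$ of the space $U$ of lemma \ref{fourier}. This is enough, because $0.6k\le k-1-k/15$ and $\alpha\le1/60$.

If $k=2$, take $T=\lceil R^{\gamma/3}\rceil$. Apply lemma \ref{fourier} a second time, in one dimension, to the $M$-periodic sequence $\lambda\mapsto e(-\lambda v/M)$. This writes it as a sum $z_v+z'_v$ of $M$-periodic sequences. Here $z_v$ lies in a fixed space $U'$ of dimension at most $CM^{1-\gamma}$, and $z'_v$ has $\ell_1$ norm at most $CM^{0.6}$ per period. For each of the at most $M$ values of $u$, adjoin to $U$ the functions
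$$\chi_{u,\lambda}\quad(|\lambda|\le M^{0.9}),\qquad\sum_\lambda\beta_\lambda z(\lambda)\chi_{u,\lambda}\quad(z\in U').$$
The dimension is now at most $CR^{2-2\gamma}+CM^{2-\gamma}\le CR^{2-\gamma/3}$. Modulo the adjoined functions, $h$ is a combination of characters whose coefficients have absolute sum
$$\sum_{M^{0.9}<|\lambda|\le RM/2}|\beta_\lambda z'_v(\lambda)|\le CM^{0.6}\Bigl(M^{-0.9}+\frac{\log2R}M\Bigr)\le CR^{-0.3}.$$
Each character is within $CR^{1.2}$ of $U$. Including the rounding, the average error is at most $CR^{0.9}+CR^{1-\gamma/3}\le CR^{1-2\alpha}$. \qed

\medskip
We now turn to the class $S$. It is compact, so it is uniformly approximated by its conditional expectations on finite partitions, and these are again $k$-parameter classes. By passing to the limit in each partial sum of \eqref{loneeq}, we may assume that $F=(u_\omega)_{\omega\in\Omega}$ takes values in $\ell_1(\Omega)$ with $\Omega$ finite.

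Let $F^J=(u^J_\omega)$ be the convolution of $F$ with the Gaussian of covariance $4^{-J}I$. It is smooth, periodic and $2$-Lipschitz. At every point,
\begin{equation}\label{smooth}
\|F-F^J\|\le C2^{-J},\qquad\sum_\omega|\nabla u_\omega^J|\le2k.
\end{equation}
The numbers $\Gamma_J:=\int_{[0,1)^k}\sum_\omega|\nabla u^J_\omega|$ are non-decreasing and at most $2k$.

For a dyadic cube $Q$, let $Q^*$ be the concentric ball whose radius is $10\sqrt k$ times the side of $Q$. Given $J$, choose unit vectors $\nu_{Q,\omega}$ to minimize
$$\mathcal E_J(Q):=\frac1{|Q|}\sum_\omega\int_{Q^*}\bigl(|\nabla u^J_\omega|-\nu_{Q,\omega}\cdot\nabla u_\omega^J\bigr).$$
This is a form of De Giorgi's excess.

If $Q\in\D_j$ and $j<J$, then $F^j=\rho*F^J$ for a Gaussian $\rho$, and for each $z\in Q$ we have $\rho(z-\cdot)\ge c/|Q|$ on $Q^*$. The integrand in $\mathcal E_J(Q)$ is non-negative for every choice of unit vectors. Comparing $\nu_{Q,\omega}$ with the direction of $\nabla u_\omega^j(z)$ therefore gives
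$$\mathcal E_J(Q)\le C\sum_\omega\bigl((\rho*|\nabla u^J_\omega|)(z)-|\nabla u_\omega^j(z)|\bigr).$$
Integrating over $z$ yields $\sum_{Q\in\D_j}|Q|\,\mathcal E_J(Q)\le C(\Gamma_J-\Gamma_j)$.

For $1\le m\le J$, call $Q\in\D_{J-m}$ {\em $J$-flat} if $\mathcal E_J(Q)\le2^{-6m}$. Let $\mu_{J,m}\le1$ be the total volume of the cubes in $\D_{J-m}$ which are not $J$-flat. Then
\begin{equation}\label{pack}
\sum_{J\ge m}\mu_{J,m}\le C2^{6m}\sum_{J\ge m}(\Gamma_J-\Gamma_{J-m})\le Cm2^{6m}\le C2^{7m}.
\end{equation}
It is important that the exponent $7$ does not depend on $k$, whereas the saving $\alpha k$ in the next lemma grows with $k$.

\begin{lem}\label{flat}
Let $0\le m\le J$ and $Q\in\D_{J-m}$. Call $y\in Q$ {\em good} if the cubes containing it of levels $J-1,\dots,J-m$ are all $J$-flat. There is a subspace $V_Q$ of dimension at most $C2^{m(k-\alpha k)}$ such that $\dist(F(y),V_Q)\le C2^{-J}$ for every good $y$.
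\end{lem}

\noindent{\bf Proof.} For $m=0$ take the span of one value of $F$ on $Q$. Let $m\ge1$. By \eqref{smooth} we may replace $F$ by $F^J$. Rescale it to $y\mapsto2^JF^J(2^{-J}y)$, and call this map $F=(u_\omega)$ again. The Lipschitz constant and the excesses are unchanged. The cube $Q$ now has side $R=2^m$, and we want an error of at most $C$.

\medskip\noindent{\em Step 1: approximation by ridge functions.} Define the {\em disc} with centre $x$, normal $\nu$ and radius $\ell$ to be
$$\{z:\ |\nu\cdot(z-x)|\le1,\ |\pi_\nu(z-x)|\le\ell\},$$
where $\pi_\nu$ is the projection onto $\nu^\perp$. Let $Q'\subseteq Q$ be a dyadic cube with side $\ell\ge2$ and centre $z'$, and let $y\in Q'$. Define $g_{Q'}(y)_\omega$ to be the mean of $u_\omega$ over the disc with normal $\nu=\nu_{Q',\omega}$, radius $\ell$ and centre $z'+(\nu\cdot(y-z'))\nu$. It depends on $y$ only through $\nu\cdot y$. Also put
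$$\tau(Q'):=\frac1{|Q'|}\sum_\omega\int_{Q'^*}\bigl|\nabla u_\omega-|\nabla u_\omega|\nu_{Q',\omega}\bigr|.$$
Since $|v-|v|\nu|^2=2|v|(|v|-\nu\cdot v)$, the Cauchy--Schwarz inequality and \eqref{smooth} give $\tau(Q')\le C\mathcal E_J(Q')^{1/2}$.

Let $y$ be good. Let $Q_i$ be the dyadic cube of side $2^i$ containing it, so that $\tau(Q_i)\le C8^{-i}$ for $1\le i\le m$. The discs of $Q_1$ lie in $Q_1^*$ and have volume at least $c$. Hence
$$\|F(y)-g_{Q_1}(y)\|\le C\int_{Q_1^*}\|F(y)-F(z)\|\,dz\le C.$$

Next fix $\omega$ and $1\le i<m$, and write $\ell=2^i$, $\nu=\nu_{Q_i,\omega}$ and $\nu'=\nu_{Q_{i+1},\omega}$. We move the disc defining $g_{Q_i}(y)_\omega$ onto the disc defining $g_{Q_{i+1}}(y)_\omega$ by three affine motions, each taking unit time.
\begin{enumerate}
\item Slide it until its centre is $y$. The velocity is perpendicular to $\nu$ and of size at most $C\ell$.
\item Rotate it about $y$ until its normal is $\nu'$. The velocity has size at most $C\ell|\nu-\nu'|$.
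\item Double its radius and slide it into place. The velocity is perpendicular to $\nu'$ and of size at most $C\ell$.
\end{enumerate}
The first two motions stay in $Q_i^*$, and the third in $Q_{i+1}^*\supset Q_i^*$. The disc always has volume at least $c\ell^{k-1}$. Under an affine motion, the derivative of the mean of $u_\omega$ is the mean of the inner product of $\nabla u_\omega$ with the velocity. So the total change in the mean is at most
$$C\ell^{2-k}\Bigl(\int_{Q_i^*}|\pi_\nu\nabla u_\omega|+|\nu-\nu'|\int_{Q_i^*}|\nabla u_\omega|+\int_{Q_{i+1}^*}|\pi_{\nu'}\nabla u_\omega|\Bigr).$$
For any vector $v$ we have $|\pi_\nu v|\le|v-|v|\nu|$ and $|v||\nu-\nu'|\le|v-|v|\nu|+|v-|v|\nu'|$. Summing over $\omega$ therefore gives
$$\|g_{Q_i}(y)-g_{Q_{i+1}}(y)\|\le C4^i\bigl(\tau(Q_i)+\tau(Q_{i+1})\bigr)\le C2^{-i}.$$
It follows that $\|F(y)-g_Q(y)\|\le C$ for every good $y$.

\medskip\noindent{\em Step 2: the subspace.} Translate so that $Q=[0,R)^k$, and let $z_Q$ be its centre. Write $g_Q(y)_\omega=\varphi_\omega(\nu_{Q,\omega}\cdot(y-z_Q))$, where $\varphi_\omega(t)$ is the mean of $u_\omega$ over the disc centred at $z_Q+t\nu_{Q,\omega}$, for $|t|\le\sqrt kR/2$. A given point lies in this disc only for $t$ in an interval of length $2$. So
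$$\sum_\omega\int|\varphi'_\omega(t)|\,dt\le CR^{1-k}\sum_\omega\int_{Q^*}|\nabla u_\omega|\le CR.$$
Each coordinate of $g_Q$ is a constant plus an integral of half-space indicators against $\varphi_\omega'(t)\,dt$. By lemma \ref{half}, there are therefore $\theta\in[0,1)^k$ and $\tilde g_\omega\in W$ such that $\tilde g=(\tilde g_\omega)$ satisfies
$$\sum_{y\in G}\|g_Q(\theta+y)-\tilde g(y)\|\le CR^{k-\alpha k}.$$
The matrix $(\tilde g_\omega(y))$ has rank at most $\dim W$, so the vectors $\tilde g(y)$ span a space of at most that dimension. Obtain $V_Q$ by adjoining $g_Q(\theta+y)$ for each of the at most $CR^{k-\alpha k}$ terms in the last sum which exceed $1$. Then every $g_Q(\theta+y)$, $y\in G$, is within $1$ of $V_Q$.

Each good point shares its dyadic unit cube with a point $\theta+y$, which is then also good. Step 1 and the Lipschitz condition finish the proof. \qed

\medskip\noindent{\bf Proof of theorem \ref{lone}.} Fix $J\ge1$. Add together $V_{[0,1)^k}$ and the spaces $V_Q$ for all children $Q$ of cubes which are not $J$-flat. Every point is good either for $[0,1)^k$ or for a child of the smallest non-flat cube containing it. So $S$ lies within $C_32^{-J}$ of this sum. Its dimension $D_J$ satisfies
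$$2^{-Jk}D_J\le C\Bigl(2^{-\alpha kJ}+\sum_{m=1}^J2^{-\alpha km}\mu_{J,m}\Bigr).$$

Put $r_0:=8/\alpha$. Since $r/k\ge1$ and $\mu_{J,m}\le1$, inequality \eqref{pack} shows that $(\mu_{J,m})_J$ has $\ell_{r/k}$ norm at most $C2^{7mk/r}\le C2^{7\alpha km/8}$. By Minkowski's inequality, $\sum_J(2^{-Jk}D_J)^{r/k}\le C$.

Finally, group the $n$ with $d_n(S)>0$ according to the least $J\ge1$ for which $d_n(S)>C_32^{-J}$. In that group $n<D_J$ and $d_n(S)\le C2^{-J}$. Therefore
$$\sum_nn^{r/k-1}d_n(S)^r\le C\sum_J2^{-Jr}D_J^{r/k}\le C,$$
which is \eqref{loneeq}. \qed

\subsection{How tight theorem \ref{lone} is}

For $k\ge r_0$, theorem \ref{lone} says that $\sum_nc_n(K)^k\le C$. Theorem \ref{lower} with $p=1$ shows that this condition is exact.

For $k=2$ we now give a class for which the sum in \eqref{loneeq} diverges whenever $r<4$. By theorem \ref{upper} that sum converges for all $r>2$ when $1<p\le2$. So $L_1$ really does behave differently, and $r_0$ cannot be dropped.

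Let $b_j:=j^{-1/2}/\log(j+2)$ and $h_j:=b_j2^{-j-1}$ for $j\ge1$. For each dyadic interval $I$ of level $j$, let $\psi_I$ be the tent function on $I$ with height $h_j$ at the midpoint $m_I$. Take independent signs $\xi_I$ and an independent $t$ uniform on $[-2,2]$. All of these can be realized as functions on $[0,1]$. Put
$$\phi:=\sum_I\xi_I\psi_I,\qquad f(y):=1[y_2>t+\phi(y_1)].$$
The tents of level $j$ have slope $b_j$, and $\sum b_j^2<3$. So $\E|\phi(s)-\phi(s')|\le\sqrt3\,|s-s'|$, and
$$\|f(y)-f(y')\|_1\le\tfrac14\bigl(|y_2-y_2'|+\sqrt3\,|y_1-y_1'|\bigr)\le|y-y'|.$$

Fix $j$, and consider the $N_j\asymp4^j/b_j$ points $y=(m_I,2h_jl)$, where $I$ has level $j$ and $1\le l\le1/(2h_j)$. We have $\phi(m_I)=\phi_{<j}(m_I)+\xi_Ih_j$, where $\phi_{<j}$ collects the coarser levels. Let $A$ be the random set of these points for which $y_2-t-\phi_{<j}(m_I)\in(-h_j,h_j]$. Since $|\phi_{<j}|\le1/2$, each point is in $A$ with probability $h_j/2$. Also $A$ contains at most one point for each $I$.

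On $A$ we have $f(y)=(1-\xi_I)/2$. Off $A$, the value $f(y)$ is determined by $t$ and $\phi_{<j}$. So the vector $(f(y))_y$ is distributed as $v+\frac121_A\xi$, where $\xi$ is uniform on $\{\pm1\}^{N_j}$ and independent of $(v,A)$. Let $\dim U\le N_j/2$. The symmetry of $\xi$, Jensen's inequality in $A$, and lemma \ref{signs} give in turn
$$\E\dist_1(v+\tfrac121_A\xi,U)\ge\tfrac12\E\dist_1(1_A\xi,U)\ge\tfrac{h_j}4\E\dist_1(\xi,U)\ge ch_jN_j.$$
Hence $d_n(S)\ge ch_j$ for $n\le N_j/2$. In particular $n^{1/2}d_n(S)\ge cb_j^{1/2}$ for $N_j/4<n\le N_j/2$. These ranges are disjoint, and $\sum_jb_j^{r/2}=\infty$ for $r<4$, as required.

\section{Neural network applications}\label{appsec}

We can now answer the question about convex cores for Lipschitz node classes. Call a $k$-parameter class {\em non-degenerate} if $\liminf_{\ep\to0}\ep^k\N(\ep,S)>0$. This holds whenever $S$ has positive $k$-dimensional Hausdorff measure.

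\subsection{Smoothly parameterized S}

\begin{cor}\label{nocore}
Let $1\le p<\infty$ and $(p,k)\ne(1,1)$. Every $k$-parameter class in $L_p(P)$ has
$$c_n(K)=o(n^{-1/k}),\qquad\Nco(\ep,K)=o(\ep^{-k}).$$
If $S$ is non-degenerate, then $\Nco(\ep,K)/\N(\ep,S)\to0$. In particular $S$ is not a convex $\ep$-core for any sufficiently small $\ep$.
\end{cor}

\noindent{\bf Proof.} Theorems \ref{upper} and \ref{lone}, condensed as in \eqref{cond}, give $2^jc_{2^{jk}}(K)\to0$. The claims follow from the monotonicity of $c_n$ and from \eqref{core}. \qed

\medskip
For example, let $u$ be any function of bounded variation on $\R^d$, and let $P$ have bounded density. The translates $u(\cdot-y)$, $y\in[0,1]^d$, form a multiple of a $d$-parameter class in $L_1(P)$. So for $d\ge2$, networks with these nodes have width $o(n^{-1/d})$, with no further assumption on the discontinuities of $u$.

\subsection{Linear threshold S}

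Let $P$ be uniform on the unit ball of $\R^d$, and use the $L_1$ norm. In spherical coordinates the linear threshold functions form a multiple of a $d$-parameter class. It is non-degenerate, because $(a,b)\mapsto1[x_d\ge a\cdot x'+b]$ is bi-Lipschitz near the origin. By corollary \ref{nocore}, for $d\ge2$ it is not a convex core at small scales.

On the line the answer is the opposite, by a classical argument (compare \cite{Pinkus}). Let $S=\{1_{[0,t]}:0\le t\le1\}\subset L_1[0,1]$. By the Hobby--Rice theorem \cite{HR}, every $m$-dimensional subspace is annihilated by a $\pm1$-valued function $s$ with at most $m$ sign changes. The primitive $\int_0^ts$ starts at zero, has total variation $1$, and has at most $m+1$ monotone pieces. Its modulus therefore reaches $1/(2m+1)$, and so $c_m(K)\ge1/(2m+1)$.

For $\ep=1/(2n)$ we thus have $c_{n-1}(K)>\ep$, and \eqref{core} gives
$$n\le\Nco(\ep,K)\le\N(\ep,S)\le n.$$
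So this node class is a convex $\ep$-core for every $\ep=1/(2n)$, and the exception in corollary \ref{nocore} is necessary.

\begin{thebibliography}{99}
\bibitem{Alman} J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. In {\em STOC}, 2021.
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In {\em STOC}, 2017.
\bibitem{BCL} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. {\em Invent. Math.}, 115, 1994.
\bibitem{BB} J. Baxter and P. Bartlett. A result relating convex n-widths to covering numbers with some applications to neural networks. arXiv:2512.04912.
\bibitem{BS} M. Birman and M. Solomyak. Estimates of singular numbers of integral operators. {\em Russian Math. Surveys}, 32, 1977.
\bibitem{CK} J. Cheeger and B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. {\em Ann. of Math.}, 171, 2010.
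\bibitem{CKN} J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. {\em Acta Math.}, 207, 2011.
\bibitem{CD} A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. arXiv:1502.06795.
\bibitem{Dor} J. Dorronsoro. A characterization of potential spaces. {\em Proc. Amer. Math. Soc.}, 95, 1985.
\bibitem{HR} C. Hobby and J. Rice. A moment problem in $L_1$ approximation. {\em Proc. Amer. Math. Soc.}, 16, 1965.
\bibitem{HN} T. Hyt\"onen and A. Naor. Heat flow and quantitative differentiation. {\em J. Eur. Math. Soc.}, 21, 2019.
\bibitem{Kivva} B. Kivva. Improved upper bounds for the rigidity of Kronecker products. In {\em MFCS}, 2021.
\bibitem{M20} Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801.
\bibitem{M26} Yu. Malykhin. Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790.
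\bibitem{PW} G. Petrova and P. Wojtaszczyk. Lipschitz widths. arXiv:2111.01341.
\bibitem{Pietsch} A. Pietsch. {\em Eigenvalues and $s$-Numbers}. Cambridge University Press, 1987.
\bibitem{Pinkus} A. Pinkus. {\em $n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{Sinai} A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.
\bibitem{Ugaheri} T. Ugaheri. On the general potential and capacity. {\em Japan. J. Math.}, 20, 1950.
\end{thebibliography}
\end{document}
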